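Claude

*Autonomous unpublished manuscript*

UDC 519.85

# ON THE CONVERGENCE AND WORST-CASE RATE OF SEIDEL'S METHOD FOR A CLASS OF SMOOTH LAGRANGIANS

$\boxed{\mathbf{1.}}$ We are given the convex programming problem

$$f_*=\min\{f(x):\ x\in Y,\ g(x)\le 0\}. \tag{1}$$

The set $Y\subset E_n$ is convex and compact, and $f,g^1,\dots,g^m$ are convex and continuous on $Y$. We say that (1) belongs to the class $\mathcal K(m,R)$ if $|f|\le R$ and $|g^j|\le R$ on $Y$, and $g^j(\hat x)\le-1/R$ for some $\hat x\in Y$ and all $j$. Every problem satisfying Slater's condition lies in such a class. Put $L(x,p)=f(x)+\langle p,g(x)\rangle$. A pair $(x_*,p_*)$ is a Kuhn–Tucker point if $x_*$ minimizes $L(\cdot,p_*)$ on $Y$, $p_*\ge0$, $g(x_*)\le0$ and $\langle p_*,g(x_*)\rangle=0$.

Following Golikov and Evtušenko [1], we take a function $\varphi(g,p)$ of a real $g$ and a nonnegative $p$, and set

$$H(x,p)=f(x)+\sum_{j=1}^m\varphi(g^j(x),p^j),\qquad D(p)=\min_{x\in Y}H(x,p). \tag{2}$$

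The first condition below is assumed throughout. The second is the condition imposed in [1], and we keep its label.

$\mathbf B_1$. The functions $\varphi$ and $\varphi_g$ are continuous, $\varphi$ is convex and nondecreasing in $g$, $\varphi(0,p)=0$ and $\varphi_g(0,p)=p$.

$\mathbf A_2$. The equality $\varphi_g(g,p)=p$ holds if and only if $g\le0$ and $pg=0$.

The usual method of multipliers renews all the multipliers after each minimization. In [1] an analog of Seidel's method was also proposed, which renews one at a time. For problem (1), with $p_0\in[0,R]^m$, it reads

$$x_k\in\operatorname*{Argmin}_{x\in Y}H(x,p_k),\qquad p_{k+1}^j=\begin{cases}\varphi_g(g^j(x_k),p_k^j),&j=i_k,\\ p_k^j,&j\ne i_k.\end{cases} \tag{3}$$

The order of the indices is called *sweeping* if each group $i_{lm},\dots,i_{lm+m-1}$ (a sweep) is a permutation. It is *cyclic* if all these permutations coincide, and *reshuffled* if they are independent and uniformly distributed. In the *independent* order, which is not sweeping, the indices $i_k$ themselves are independent and uniformly distributed.

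Our main concern is with the functions

$$\varphi(g,p)=p\chi(g)+\psi(g), \tag{4}$$

subject to two requirements which imply $\mathbf B_1$.

$\mathbf B_2$. $\chi\in C^2$, $\chi(0)=0$, $\chi'(0)=1$, $\chi'>0$ and $\chi''>0$.

$\mathbf B_3$. $\psi\in C^1$ and $\psi(g)=0$ for $g\le0$. For $g>0$ the ratio $\psi'(g)/g$ is nondecreasing, and it tends to zero as $g\downarrow0$.

For such functions, $\mathbf A_2$ means that $\psi(g)>0$ for all $g>0$. An example from [1] is $\chi(g)=e^g-1$, $\psi(g)=g_+^4$, where $g_+=\max[0,g]$. The choice $\psi\equiv0$ gives the Lagrangians of the exponential method [2], [3] and of nonlinear rescaling [4]. All the conditions are preserved on passing to $\varphi(\tau g,p)/\tau$, so any fixed penalty parameter $\tau>0$ is allowed.

We shall show that, under $\mathbf B_2$ and $\mathbf B_3$, the behavior of (3) is decided by the term $\psi$. In the cyclic or the reshuffled order, the process solves every problem (1) satisfying Slater's condition if and only if $\mathbf A_2$ holds. When it holds, the worst-case error after $s$ cyclic sweeps is of order $\psi^{-1}(s^{-2})$, up to a factor $(\ln\ln s)^m$. The lower bounds are attained on linear programs with seven constraints.

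$\boxed{\mathbf{2.}}$ We measure the error by

$$e_k=f_*-D(p_k),\qquad r_k=\max\Big\{e_k,\ |f(x_k)-f_*|,\ \max_j g^j(x_k)\Big\}.$$

It is shown in § 3 that $e_k$ is nonnegative and nonincreasing. Failure at the level $\varepsilon$ is expressed by the inequalities

$$e_k\ge\varepsilon,\qquad f(x_k)\le f_*-\varepsilon/2,\qquad \max_jg^j(x_k)\ge\varepsilon/2. \tag{5}$$

The letters $c$ and $C$ denote positive constants that depend only on $\varphi$, $m$ and $R$.

**Theorem 1.** *Let $\mathbf B_1$ and $\mathbf A_2$ hold, let* (1) *belong to $\mathcal K(m,R)$, and let the order be sweeping. Then the sequence $(x_k,p_k)$ is bounded and all its limit points are Kuhn–Tucker points.*

**Theorem 2.** *Let $\varphi$ have the form* (4)*, let $\mathbf B_2$ and $\mathbf B_3$ hold, and let $\mathbf A_2$ fail. Let the order be cyclic or reshuffled. Then there are a linear program in $\mathcal K(7,2)$ with four variables and an $\varepsilon>0$ with the following property. For every $\beta>0$ there is a nonempty open set of positive vectors $p_0$ from each of which, with probability at least $1-\beta$ (with certainty in the cyclic case),* (5) *holds for all $k$ and $p_k$ converges to a vector that is not a Kuhn–Tucker multiplier.*

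In the next two theorems $\varphi$ has the form (4), the conditions $\mathbf B_2$, $\mathbf B_3$ and $\mathbf A_2$ hold, and $\rho(s)=\psi^{-1}(s^{-2})$.

**Theorem 3.** *For every problem in $\mathcal K(m,R)$, every sweeping order and every $s\ge16$,*

$$e_{ms}\le\min_{k<ms}r_k\le C(\ln\ln s)^m\rho(s).$$

**Theorem 4.** *Let the order be cyclic. For every sufficiently large $s$ there are a linear program in $\mathcal K(7,2)$ and a vector $p_0\in[s^{-2},1]^7$ such that* (5) *holds for all $k\le7s$ with $\varepsilon=c\rho(s)$. For the reshuffled order the same is true with $\varepsilon=c\min\{\rho(s),1/\ln s\}$ and with probability at least $1-1/s$.*

Thus for $\psi(g)=g_+^d$, $d>2$, the exact exponent of the worst-case rate is $2/d$ in both orders. If $\psi$ is infinitely differentiable, no negative power of $s$ bounds the worst-case error. For the exponential $\chi$, this loss disappears when the indices are drawn with replacement.

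**Theorem 5.** *Let $\varphi$ have the form* (4) *with $\chi(g)=e^g-1$, and let $\psi$ satisfy $\mathbf B_3$; the case $\psi\equiv0$ is allowed. For the independent order, every problem in $\mathcal K(m,R)$, $s\ge2$ and $p_0\in[s^{-2},R]^m$, we have $\mathbb E\,e_{ms}\le Cs^{-1}\ln s$.*

In [1], good numerical experience with Seidel's process is reported, but no theorem about it is given. With the classical piecewise quadratic Lagrangian, $D$ has a Lipschitz gradient [5] and (3) is a coordinate gradient method, so the estimate $O(1/s)$ of [6] applies to the cyclic order. The exponential method with simultaneous renewal converges [3], and its dual error is $O(1/s)$ [7]. Theorem 2 shows that combining these two convergent schemes can give a wrong answer.

Cyclic minimization over the *primal* variables is known to fail for nonconvex functions [8] and in the alternating direction method with three blocks [9]. In the latter case, random permutation restores convergence in expectation for linear systems [10]. Examples in which reshuffling is slower than independent sampling, for incremental methods, are given in [11]. For (3) with the exponential Lagrangian, independent sampling reaches the optimal value, while reshuffling need not.

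$\boxed{\mathbf{3.}}$ Let $x$ minimize $H(\cdot,p)$, and write $g=g(x)$ and $q^j=\varphi_g(g^j,p^j)\ge0$. For $x'\in Y$, $g'=g(x')$ and $0<v\le1$, comparison of $x$ with $x+v(x'-x)$ gives, by convexity and the monotonicity of $\varphi$,

$$0\le v[f(x')-f(x)]+\sum_j\big[\varphi(g^j+v(g'^j-g^j),p^j)-\varphi(g^j,p^j)\big].$$

Dividing by $v$ and letting $v\to0$, we find

$$L(x,q)\le L(x',q),\qquad x'\in Y. \tag{6}$$

If $x',g',q'$ correspond in the same way to a vector $p'$, the sum of two inequalities (6) is

$$\langle q-q',g-g'\rangle\le0. \tag{7}$$

By convexity, $p^jg^j\le\varphi(g^j,p^j)\le q^jg^j$. Together with (6), this yields

$$L(x,p)\le D(p)\le L(x,q)\le f_*. \tag{8}$$

When a single step of (3) is discussed, we write $i=i_k$ and mark the quantities of step $k+1$ with a tilde. Thus $\tilde p^i=q^i$. We have $\varphi(\tilde g^i,q^i)\ge q^i\tilde g^i$, and $\varphi(\tilde g^j,p^j)\ge\varphi(g^j,p^j)+q^j(\tilde g^j-g^j)$ for $j\ne i$. Summing and using (6), we obtain

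$$D(\tilde p)-D(p)\ge q^ig^i-\varphi(g^i,p^i)=\int_0^{g^i}[\varphi_g(g^i,p^i)-\varphi_g(v,p^i)]\,dv\ge0. \tag{9}$$

Hence, in any order and at every step,

$$-R-mR^2\le D(p_0)\le D(p)\le L(\hat x,q)\le R-R^{-1}\sum_jq^j.$$

Every coordinate of $p_k$ is a coordinate of $p_0$ or of an earlier $q$. So $p_k$, $q_k$ and $e_k$ are bounded by a constant $C$. By Slater's condition a Kuhn–Tucker multiplier $p_*$ exists, and $\sum_jp_*^j\le2R^2$.

*Proof of Theorem 1.* The integrals in (9) tend to zero. Such an integral is continuous in $(g^i,p^i)$ and vanishes only if $q^i=p^i$. By compactness, $p_{k+1}-p_k\to0$.

Let $(x_k,p_k)\to(x,p)$ along a subsequence, and fix $j$. The index $j$ is renewed at a step $k'$ with $k\le k'<k+2m$. Then $p_{k'}\to p$, and we may assume that $x_{k'}\to x'$. Both $x$ and $x'$ minimize $H(\cdot,p)$, and $q'^j=p^j$.

Since the multiplier is the same at both points, each term of the sum (7) is nonnegative and hence zero. It follows that $q=q'$, and so $q^j=p^j$. As $j$ is arbitrary, $q=p$. By $\mathbf A_2$ and (6), $(x,p)$ is a Kuhn–Tucker point. ∎

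$\boxed{\mathbf{4.}}$ From now on $\varphi$ has the form (4), and $\mathbf B_2$ and $\mathbf B_3$ hold. Put

$$\omega(g)=g\psi'(g),\qquad \delta^j=p^j(g^j)^2+\omega(g^j).$$

By $\mathbf B_3$, the function $\psi'$ is superadditive on $[0,\infty)$, and for $g\ge0$ and $0\le v\le1$,

$$2\psi(g)\le\omega(g)\le\psi(2g),\qquad \psi(vg)\le v^2\psi(g). \tag{10}$$

**Lemma 1.** *There is a constant $C_0=C_0(\varphi,m,R)$ such that at each step*

$$D(\tilde p)-D(p)\ge c\delta^i, \tag{11}$$

$$p^j(\tilde g^j-g^j)^2+\omega(|\tilde g^j_+-g^j_+|)\le C_0\delta^i\qquad(j\ne i). \tag{12}$$

*If $p^i>0$, then $\tilde g^i$ lies between $0$ and $g^i$.*

*Proof.* On $[-R,R]$ the function $\chi''$ lies between two positive constants. So (11) follows from (9) and (10).

For $j\ne i$, superadditivity shows that the left side of (12) is at most $C(\tilde q^j-q^j)(\tilde g^j-g^j)$. By (7), the sum of the products $(\tilde q^j-q^j)(\tilde g^j-g^j)$ over $j\ne i$ does not exceed

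$$S=F(\tilde g^i)(g^i-\tilde g^i),\qquad F(v)=\varphi_g(v,q^i)-q^i.$$

In particular, $S\ge0$. The function $F$ is nondecreasing and $F(0)=0$. If $S>0$, then $\tilde g^i$ lies between $0$ and $g^i$, and

$$S\le g^iF(g^i)\le Cq^i(g^i)^2+\omega(g^i)\le C\delta^i.$$

This proves (12). If $p^i>0$, then $F$ is strictly increasing, and the last assertion follows from $S\ge0$. ∎

Let the order be sweeping, and let $\Delta_l$ be the sum of the numbers $\delta^i$ over the steps of sweep $l$. By (11), this sweep increases $D$ by at least $c\Delta_l$. Within the sweep, $p^j$ is constant until its turn comes. We apply (12) to the steps before that turn and use $\delta^j\le\Delta_l$ at the turn itself. By the triangle inequality, at the start of the sweep

$$p^j(g^j)^2\le C\Delta_l\qquad\text{for all }j. \tag{13}$$

*Proof of Theorem 3.* By (10), $\psi^{-1}(v^2w)\le v\psi^{-1}(w)$ for $v\ge1$, and $\sqrt w\le C\psi^{-1}(w)$ for bounded $w$. The argument for (13), applied to the second term of (12), gives $g^j_+\le C\psi^{-1}(\Delta_l)$ at the start of sweep $l$. At the same point, by (8) and (13),

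$$f(x)-C\sqrt{\Delta_l}\le D(p)\le f_*\le L(x,p_*)\le f(x)+C\max_jg^j_+.$$

Therefore

$$r_{lm}\le C\psi^{-1}(\Delta_l). \tag{14}$$

It remains to find a sweep with small $\Delta_l$. For this we compare the iterates with one another instead of with $p_*$.

Let $J=\lceil\log_2\log_2s\rceil$. The points $2^{-2^a}$, $a=0,\dots,J$, cut the half-line into $J+2$ intervals. If two multiplier values $v,v'$ lie in the same interval, then $|v'-v|\le C\sqrt v+1/s$. The products of these intervals divide the orthant into $(J+2)^m$ cells. If $p=p_{lm}$ and another iterate $p'$ lie in the same cell, then (13) gives

$$D(p')-D(p)\le H(x,p')-H(x,p)=\sum_j(p'^j-p^j)\chi(g^j)\le C\big(\sqrt{\Delta_l}+1/s\big). \tag{15}$$

Among the first $s$ sweeps, some $M\ge s(J+2)^{-m}$ sweeps $l_1<\dots<l_M$ start in the same cell. Let $\Delta$ be the least of the $\Delta_{l_a}$. We claim that $\Delta\le C/M^2$. This is clear if $M=1$ or $\Delta\le s^{-2}$.

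Otherwise put $d_a=D(p_{l_Mm})-D(p_{l_am})$. By (15), $d_a\le C\sqrt{\Delta_{l_a}}$. Hence, with a constant $c'>0$,

$$d_a-d_{a+1}\ge c\Delta_{l_a}\ge c'd_a^2\qquad(a<M).$$

This is the familiar recursion of gradient methods (see, e.g., [6]). It gives $d_1\le1/c'$ and $1/d_{a+1}\ge1/d_a+c'$ for $a<M-1$, so $d_a\le1/(c'a)$. Since $d_a\ge c(M-a)\Delta$, the choice $a=\lfloor M/2\rfloor$ proves the claim.

By (14), some $k<ms$ satisfies

$$r_k\le C\psi^{-1}\big(C(J+2)^{2m}s^{-2}\big)\le C(\ln\ln s)^m\rho(s).$$

Finally, $e_{ms}\le e_k\le r_k$ for all $k<ms$. ∎

$\boxed{\mathbf{5.}}$ The lower bounds rest on the following mechanism. Three constraints have slowly decreasing multipliers, whose successive renewal keeps $x_k$ oscillating. Three other constraints cannot hold together in the region of the oscillation. Yet they hold on average at the moments when their own multipliers are renewed, so these multipliers do not grow. We first build a linear model of this behavior.

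Number the indices $0,\dots,6$, and let $|\cdot|$ be the maximum norm. Put

$$\lambda=(\tfrac12,\tfrac14,\tfrac14),\qquad \mathbf 1=(1,1,1),\qquad \Pi=\{\xi\in E_3:\langle\lambda,\xi\rangle=-1\}.$$

For $i=1,2,3$, the map $P_i:\Pi\to\Pi$ replaces the coordinate $\xi^i$ by zero and then adds $\lambda_i$ times its old value to all three coordinates. For the other indices, $P_i$ is the identity.

Let $\sigma$ be an affine function on $\Pi$, and write $\alpha=1+\sigma(\xi)$. A state of the model is a pair $(\xi,\nu)\in\Pi\times E_1$. A step with index $i$ sends $\xi$ to $P_i\xi$. It sends $\nu$ to $(\nu-\alpha)/2$ if $i=4$, to $(\nu+\alpha)/2$ if $i=5$, and otherwise leaves $\nu$ unchanged. The *readings* of steps with indices $4,5,6$ are, respectively,

$$\alpha+\nu,\qquad\alpha-\nu,\qquad1-\sigma(\xi),$$

computed before the step.

**Lemma 2.** *Let the order be reshuffled, or cyclic with the permutation $(0,4,5,1,6,2,3)$.*

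(a) *There is an $N_0$ such that every sequence in $\Pi$ with $|\xi_0+\mathbf 1|\le1$ and $|\xi_{k+1}-P_{i_k}\xi_k|\le1$ satisfies $|\xi_k|\le N_0$.*

(b) *The function $\sigma$ can be chosen so that, for every bounded set of initial states, there is a $K$ with the following property. Over $K$ sweeps, the expected sum of the readings with indices $4$ and $5$ is at most $-2$, and that of the readings with index $6$ is at most $-1$.*

*Proof.* Let $v$ be the difference of two points of $\Pi$. Applying $P_i$, $i=1,2,3$, to both points decreases $\sum_j\lambda_j(v^j)^2$ by $(\lambda_i+\lambda_i^2)(v^i)^2$. A whole sweep leaves this sum unchanged only if $v=0$. There are finitely many permutations, so the sweeps are contractions of $\Pi$ with a common factor in this weighted norm. This proves (a).

It also shows that the mean of $\xi$ at the start of a sweep converges geometrically, uniformly on bounded sets of initial states. For (b) it is therefore enough to make the limiting expected sums per sweep negative.

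*Cyclic order.* The fixed point of the sweep is $a=-(16,8,4)/11$. In the limit, the indices $4$ and $5$ are read at $a$, and the index $6$ at $b=P_1a=-(8,16,12)/11$. A sweep sends $\nu$ to $(\nu+\alpha)/4$, so $\nu$ converges geometrically to $(1+\sigma(a))/3$. The limiting sums are $\frac83(1+\sigma(a))$ and $1-\sigma(b)$.

*Reshuffled order.* Start from $\mu_0=-(12,10,10)/11$, and let $\mu_j$ be the mean of $\xi$ after $j$ of the maps $P_1,P_2,P_3$ have been applied. The values of $-11\xi^1$ are as follows.

| order of the maps | after one | after two | after three |
|---|---|---|---|
| 123 or 132 | 6 | 10 | 15 |
| 213 or 312 | 29/2 | 29/4 | 195/16 |
| 231 or 321 | 29/2 | 141/8 | 141/16 |
| mean | 35/3 | 93/8 | 12 |

The last two coordinates of each $\mu_j\in\Pi$ are equal by symmetry. Hence $\mu_3=\mu_0$, so that $\mu_0$ is the limiting mean, and $\mu_1\ne\mu_2$.

Let $\alpha'$ and $\alpha''$ be the values of $\alpha$ at the earlier and the later of the steps with indices $4,5$. The sum of the two readings is $\frac32\alpha'+\alpha''\pm\frac12\nu$, where $\nu$ is taken at the start of the sweep. The sign is plus if $4$ comes first. It is independent of $\nu$ and has mean zero.

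The number $j=0,\dots,3$ of the indices $1,2,3$ that precede a step has probability $(4-j)/10$ for the earlier of these two steps, $(j+1)/10$ for the later one, and $1/4$ for the step with index $6$. These numbers are independent of the order of $1,2,3$ among themselves. The limiting expected sums are therefore $\frac52(1+\sigma(a))$ and $1-\sigma(b)$, where now

$$a=\frac{14\mu_0+13\mu_1+12\mu_2+11\mu_3}{50},\qquad b=\frac{\mu_0+\mu_1+\mu_2+\mu_3}4,\qquad a-b=\frac{\mu_1-\mu_2}{100}.$$

In both orders $a\ne b$. We choose $\sigma$ with $\sigma(a)=-2$ and $\sigma(b)=2$. ∎

$\boxed{\mathbf{6.}}$ Any cyclic order becomes that of Lemma 2 when the constraints are renumbered. Fix $\sigma$ as in the lemma. Let $\eta$ be small, $0<\varepsilon\le\eta$ and $0<h\le\eta\varepsilon$. On the polytope

$$Y=\{(t,\xi,\nu):\ |t|\le1,\ \xi\in\Pi,\ |\xi|\le\varepsilon^{-1/2},\ |\nu|\le\varepsilon^{-1/2}\}$$

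we minimize $f=-t$ subject to $g\le0$, where

$$\begin{gathered}g^0=t,\qquad g^j=t+h\xi^j\quad(j=1,2,3),\\ g^4=t+\varepsilon(\alpha+\nu),\qquad g^5=t+\varepsilon(\alpha-\nu),\qquad g^6=t+\varepsilon(1-\sigma(\xi)).\end{gathered} \tag{16}$$

For small $\eta$ this problem belongs to $\mathcal K(7,2)$; for $\hat x$ take $t=-1$. Since $g^4+g^5+2g^6=4(t+\varepsilon)$, we have $f_*\ge\varepsilon$. For the same reason, *(5) holds whenever $|t|\le\varepsilon/2$ and $D(p)\le0$.*

For $p>0$ the function $H$ is strictly convex in $x$, so its minimizer is unique and continuous in $p$. Write $\sigma(\xi)=\sigma_0+\sum_{j=1}^3\sigma_j\xi^j$ with $\sigma_1+\sigma_2+\sigma_3=0$, as is possible on $\Pi$, and put $y=q^1+q^2+q^3$. An interior point is the minimizer exactly when the affine function $L(\cdot,q)$ is constant, that is, when

$$\sum_{j=0}^6q^j=1,\qquad q^4=q^5,\qquad q^j=\lambda_jy-\frac\varepsilon h(q^4+q^5-q^6)\sigma_j\quad(j=1,2,3). \tag{17}$$

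With $C_0$ taken for $m=7$ and $R=2$, set

$$N_1=(N_0+2)\big(1+\sqrt{5C_0}\big),\qquad N=2+\max_{|\xi|\le N_1}|\sigma(\xi)|,\qquad\kappa=\chi''(0).$$

Take $K$ from Lemma 2 for the set $|\xi|\le N_1$, $|\nu|\le4N$. Below, the constants in $O(\cdot)$ depend only on $\varphi$, $\sigma$ and these numbers. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $\varepsilon$, $h$, the start and the step. The number $\eta$ is fixed after all these constants.

We also write

$$\zeta=\eta yh^2/\varepsilon^2,\qquad u_1=(p^4+p^5)/2,\qquad u_2=p^6,\qquad\Lambda(v)=\varphi_g(3N\varepsilon,v),$$

and consider two groups of inequalities:

$$u_1\le\zeta,\qquad u_2\le\zeta,\qquad\psi'(3N\varepsilon)\le\eta\varepsilon\zeta; \tag{18}$$

$$|\xi|\le N_0,\qquad|t|\le h\sqrt y,\qquad y\le4\eta,\qquad p^4\le\Lambda(p^5),\qquad p^5\le\Lambda(p^4). \tag{19}$$

A start $p_0>0$ is *admissible* if at step $0$ we have (19), $|\xi+\mathbf 1|\le1$, $|q^0-p^0|\le yh$ and $D(p_0)\ge-2\eta h$.

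**Lemma 3.** *Let $\eta$ be sufficiently small, let the start be admissible, and let* (18) *hold at steps $0,\dots,k$. Then* (19) *holds at steps $0,\dots,k+1$. At step $k$ we have $D(p)\le0$, $|\nu|\le4N$, and*

$$\tilde y=y(1+O(h)),\qquad\tilde u_a-u_a=O(\varepsilon\zeta)\quad(a=1,2),\qquad\tilde\xi=P_i\xi+o(1).$$

*Suppose in addition that, at step $k$,*

$$\psi'(3N\varepsilon)\le100\eta\varepsilon u_a. \tag{20}$$

*If $a=1$, then $\tilde\nu$ is given by the model up to $o(1)$, and a step with index $4$ or $5$ and reading $w$ changes $\ln u_1$ by $\kappa\varepsilon(w/2+o(1))$. If $a=2$, then a step with index $6$ and reading $w$ changes $\ln u_2$ by $\kappa\varepsilon(w+o(1))$.*

*Proof.* We use induction on $k$, and so assume (19) at step $k$. All multipliers stay positive.

(i) *The constraints $4,5,6$.* Suppose that a minimizer has $|t|\le\varepsilon$ and $|\xi|\le N_1$, and that the last two inequalities of (19) hold. Then $|g^6|\le N\varepsilon$ and $|g^4+g^5|\le2N\varepsilon$. If $g^4>3N\varepsilon$, then $g^5<0$, $\nu>0$ and

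$$q^4>\Lambda(p^4)\ge p^5>q^5.$$

Decreasing $\nu$ would then decrease $H$, which is impossible. The same argument applies to $g^5$. So $g^4,g^5\in[-5N\varepsilon,3N\varepsilon]$ and $|\nu|\le4N$. The minimizer is interior, and (17) holds. In particular, all this is true at step $k$.

The last two inequalities of (19) pass to $\tilde p$. By symmetry, take $i=4$. Then $\tilde p^4=q^4=q^5\le\Lambda(p^5)$. If $g^4\ge0$, then $\tilde p^4\ge p^4$, and so $\Lambda(\tilde p^4)\ge p^5$. If $g^4<0$, then $g^5\ge-2N\varepsilon$, and for small $\varepsilon$

$$\Lambda(\tilde p^4)\ge\chi'(3N\varepsilon)\chi'(-2N\varepsilon)p^5\ge p^5.$$

(ii) *A rough bound for the new point.* For $j=4,5,6$, (18) gives $q^j-p^j=O(\varepsilon\zeta)$ and $q^j=O(\zeta)$. This proves the assertion about $\tilde u_a$. By $\mathbf B_3$ and (18), $\psi'(v)=O(\eta\zeta h)=o(1)\,yh$ for $v=O(h)$. It now follows from (17) that

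$$p^j,\ q^j=\lambda_jy(1+o(1))\quad(j=1,2,3),\qquad p^0,\ q^0=1+o(1).$$

For $i\ge4$ we have $\delta^i=O(\varepsilon^2\zeta)=O(\eta yh^2)$. Using (19) for the other indices, we obtain $\delta^i\le(N_0+2)^2yh^2$ in all cases.

Since $p^j\ge y/5$ for $j=1,2,3$, Lemma 1 gives $\tilde t=O(h\sqrt y)=o(1)\,h$ and $|\tilde\xi|\le N_1$. Thus (i) applies to the new point as well.

(iii) *Linearization.* Let $\bar g$ be $g$ with its $i$th coordinate replaced by zero. Define $\bar\xi$ in the same way, with $\bar\xi=\xi$ if $i\notin\{1,2,3\}$. Then $q^j=\varphi_g(\bar g^j,\tilde p^j)$ for every $j$, and therefore

$$\tilde q^j-q^j=\kappa\tilde p^j(\tilde g^j-\bar g^j)(1+o(1))+\psi'(\tilde g^j)-\psi'(\bar g^j). \tag{21}$$

For $j=4,5,6$ this is $O(\varepsilon\zeta)$. For $j=1,2,3$ we compare (21) with the difference of the equations (17) at the two points:

$$\kappa\lambda_jyh\big(\tilde\xi^j-\bar\xi^j+o(1)\big)=\lambda_j(\tilde y-y)+O(\eta yh).$$

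Hence $\tilde y=y(1+O(h))$, and $\tilde\xi-\bar\xi$ is a multiple of $\mathbf 1$ up to $o(1)$. Since $\tilde\xi\in\Pi$, we get $\tilde\xi=P_i\xi+o(1)$. This holds at all the earlier steps too, so $|\tilde\xi|\le N_0$ by Lemma 2(a).

(iv) *The bounds on $t$ and $y$.* Note that $\varepsilon\zeta\le\eta^2yh$. The first equation of (17) therefore gives $\tilde q^0-q^0=O(yh)$. Within the last fourteen steps, either $p^0$ was set equal to $q^0$ or the process began. Over these steps $y$ changes by a factor $1+O(h)$. Thus $\tilde q^0-\tilde p^0=O(yh)$. Since $|\tilde q^0-\tilde p^0|\ge c|\tilde t|$, we have $|\tilde t|\le h\sqrt{\tilde y}$.

Now use (8) and (9), and evaluate the constant $L(\cdot,\tilde q)$ at $(0,-\mathbf 1,0)$:

$$-2\eta h\le D(p)\le D(\tilde p)\le-h\tilde y+O(\varepsilon\zeta)\le-h\tilde y/2.$$

So $D(p)\le0$ and $\tilde y\le4\eta$. This completes the induction.

(v) *Consequences of* (20). Let $a=1$. By (19) and (20), each of $p^4,p^5,\tilde p^4,\tilde p^5$ equals $u_1(1+O(\varepsilon))$. The expressions (21) for $j=4$ and $j=5$ are equal, whence

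$$2\varepsilon\tilde\nu=\tilde g^4-\tilde g^5=\bar g^4-\bar g^5+o(1)\,\varepsilon.$$

Since $t=o(1)\,\varepsilon$, this is the rule of the model. For either value of $a$, a step with the corresponding index and reading $w$ gives

$$q^i-p^i=p^i(\chi'(g^i)-1)+\psi'(g^i)=\kappa\varepsilon u_a(w+o(1)).$$

The assertions about $\ln u_a$ follow. ∎

It remains to ensure (18). Put $U_a=\ln(u_a/\zeta)$ and divide the process into blocks of $K$ sweeps. We *stop* at the start of a block if $U_1>-1$ or $U_2>-1$. Assume for the moment that the last inequality of (18) holds throughout.

By Lemma 3, $u_a/\zeta$ changes by $O(\varepsilon)$ at each step. So (18) holds in every block before the stop, and with it (19) and (5). For each $a$ there are two cases in such a block.

- If $U_a\ge-3$ at the start, or if $\psi'(3N\varepsilon)=0$, then (20) holds throughout the block. The readings concerned differ by $o(1)$ from those of the model started at the same state. Also, $\ln\zeta$ changes by $O(h)=o(1)\,\varepsilon$. By Lemma 2(b), the increment of $U_a$ is $O(\varepsilon)$ and has conditional expectation at most $-\kappa\varepsilon/2$.
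- Otherwise $U_a\le-2$ at the end of the block.

In the cyclic order, therefore, a process that starts with $U_1,U_2\le-2$ never stops.

For the reshuffled order, let $X$ be the increment of $U_a/\varepsilon$ in the first case. Since $X$ is bounded, there is a constant $\gamma>0$ for which the conditional expectation of $e^{\gamma X}$ is at most $1-\gamma\kappa/2+O(\gamma^2)\le1$. Put

$$W=e^{\gamma U_1/\varepsilon}+e^{\gamma U_2/\varepsilon}.$$

Before the stop, the expectation of $W$ grows by at most $2e^{-2\gamma/\varepsilon}$ per block. At the stop, $W>e^{-\gamma/\varepsilon}$. Markov's inequality for the stopped process gives

$$\mathbb P\{\text{stop within }l\text{ blocks}\}\le e^{\gamma/\varepsilon}W_0+2le^{-\gamma/\varepsilon}. \tag{22}$$

The last term is absent if $\psi'(3N\varepsilon)=0$.

We now construct a start. Put $x_0=(0,-\mathbf 1,0)$ and $y=\eta$, and take $z$ with $\psi'(3N\varepsilon)<z\le\zeta/20$. Set

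$$q=(1-\eta-4z,\ \eta/2,\ \eta/4,\ \eta/4,\ z,\ z,\ 2z),\qquad p_0^j=\frac{q^j-\psi'(g^j(x_0))}{\chi'(g^j(x_0))}.$$

Then $0<p_0^j\le1$ and (17) holds, so $x_0$ is the minimizer. Moreover,

$$p_0^0=q^0,\qquad p_0^4=p_0^5,\qquad D(p_0)\ge L(x_0,p_0)=-\eta h(1+o(1)).$$

This start is admissible and has $U_1,U_2<-2$. By continuity, the same is true of all nearby starts.

*Proof of Theorem 2.* Here $\psi$ vanishes near zero. Fix $\varepsilon\le\eta$ with $\psi'(3N\varepsilon)=0$, and take $h=\eta\varepsilon$. The last inequality of (18) is then automatic. Choose $z$ so small that $e^{\gamma/\varepsilon}W_0<\beta$ in a neighborhood of $p_0$. With the stated probability the process never stops, and (5) holds for all $k$.

On this event $\sum_{j=1}^3\lambda_jg^j=t-h\le-h/2$, and $p^j\ge y/5$ for $j=1,2,3$. By (11), $\Delta_l\to0$. So (13) forces $y\to0$ at the starts of the sweeps, and hence at all steps. By (17)–(19), $p_k\to\bar p=(1,0,\dots,0)$. Since $L(x,\bar p)\equiv0<f_*$, the vector $\bar p$ is not a Kuhn–Tucker multiplier. ∎

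*Proof of Theorem 4.* Take $h=\eta/s$, and take $\varepsilon$ as in the theorem, with $c$ so small that $(6Nc)^2\le\eta^5/2$ and $c\le\gamma/3$. By $\mathbf A_2$ and $\mathbf B_3$, $\rho(s)\to0$ and $s\rho(s)\to\infty$. Hence $\varepsilon\le\eta$ and $h\le\eta\varepsilon$ for large $s$. As long as $y\ge\eta/2$, (10) gives

$$\varepsilon\psi'(3N\varepsilon)\le\psi(6N\varepsilon)\le(6Nc)^2s^{-2}\le\eta^2yh^2,$$

which is the last inequality of (18). Each step multiplies $y$ by $1+O(\eta/s)$. By induction, $y\ge\eta/2$ during the first $s+K$ sweeps, unless the process has stopped.

Take $z=\zeta/20$. Then $p_0^j\ge z/2=\eta^4/(40\varepsilon^2s^2)\ge s^{-2}$ for large $s$. In the cyclic order there is no stop during these sweeps. In the reshuffled order, by (22), the probability of a stop up to step $7s$ is at most

$$2(s+1)e^{-\gamma/\varepsilon}\le2(s+1)s^{-3}\le1/s.\qquad∎$$

$\boxed{\mathbf{7.}}$ *Proof of Theorem 5.* As in [3] and [7], we use the relative entropy

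$$V(p)=\sum_j\big[p^j-p_*^j-p_*^j\ln(p^j/p_*^j)\big]\ge0,$$

in which a term with $p_*^j=0$ equals $p^j$. By hypothesis, $V(p_0)\le C\ln s$.

Since $q^i=p^ie^{g^i}+\psi'(g^i)$, we have $\ln(q^i/p^i)\ge g^i$. So renewing the index $i$ changes $V$ by at most

$$(p^i-p^i_*)g^i+C\delta^i+\psi'(g^i).$$

By (8), $e_k\le L(x,p_*)-L(x,p)=\langle p_*-p,g\rangle$. By $\mathbf B_3$, $\psi'(g^i)^2\le C\delta^i$. Put $\delta=\sum_i\delta^i$ and $v_k=e_k+1/s\le C$. Taking expectations conditional on the past, we find

$$m\,\mathbb E[V(\tilde p)-V(p)]\le-e_k+C\delta+C\sqrt\delta\le-e_k+v_k/2+C\delta/v_k.$$

On the other hand, (11) gives $m\,\mathbb E[\ln v_k-\ln v_{k+1}]\ge c\delta/v_k$. For a sufficiently large constant $C_1$, the quantity $V(p_k)+C_1\ln v_k$ therefore has expected increment at most $(1/s-e_k)/(2m)$. Summing over $ms$ steps and using the monotonicity of $e_k$, we obtain

$$\frac s2\Big(\mathbb E\,e_{ms}-\frac1s\Big)\le V(p_0)+C_1\ln(1+se_0)\le C\ln s.\qquad∎$$

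$\boxed{\mathbf{8.}}$ In [1] the function $H$ is minimized over all of $E_n$. If the problem has a solution and satisfies Slater's condition, Theorems 1 and 3 apply to every such run with bounded $x_k$, on taking a large ball for $Y$.

In Theorems 2 and 4 the minimizers are interior, and all the $g^j$ stay near zero. By convexity, the runs do not change if $Y$ is replaced by the whole space, or if $\chi$ is altered away from zero with convexity preserved. So Theorem 2 also covers the modified barrier $\chi(g)=-\ln(1-g)$. Averaging the points $x_k$ does not help, since it preserves the inequality $|t|\le\varepsilon/2$.

The examples use starts with some small positive components, and in Theorem 4 the problem depends on $s$. We do not know whether the factor $(\ln\ln s)^m$ in Theorem 3 can be removed, nor whether the whole sequence $p_k$ in Theorem 1 must converge when the Kuhn–Tucker multiplier is not unique.
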